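# Renewable quantile regression with arbitrary batch sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Yu (2022) proved that their renewable smoothed quantile regression estimator has the limit distribution of the full-data estimator when every batch is large. We show that no batch has to be large. We assume a fixed number of bounded covariates, a nonnegative kernel, and a positive, bounded, Lipschitz error density with $|u|f(u|x)\to0$ uniformly in $x$. From any initial value and any positive definite initial matrix, the unmodified recursion then has a Bahadur representation that is uniform over all batch sizes, including streams of single observations. Strong consistency, asymptotic normality and a Berry–Esseen bound follow for suitable bandwidths. The tail condition can be dropped if the first batch size diverges. For bandwidths $N^{-a}$, where $N$ is the current sample size, normality is extended from $1/4<a<1/3$ to $1/4<a<1$. Counterexamples show that this range cannot be enlarged.

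**Keywords:** Quantile regression; Streaming data; Online updating; Bahadur representation; Bandwidth

## 1. Introduction

When data arrive in batches $D_1,D_2,\ldots$ and cannot be stored, an estimate must be revised from the newest batch and a short summary of the past. Let $n_j$ be the size of $D_j$ and let $N_b=n_1+\cdots+n_b$. The renewable method of Luo and Song [13] keeps the latest estimate and a cumulative Hessian matrix. The analyst seldom controls the $n_j$, so it matters which batch sizes the theory permits.

We study this question for the quantile regression model [10]

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\tau,\tag{1.1}$$

with i.i.d. observations, fixed $\tau\in(0,1)$ and fixed dimension $p$. Early streaming methods required rapidly growing batches [4] or few batches [19]. Jiang and Yu [9] combined the renewable method with the convolution smoothing of [5]; see also [16]. Their Theorem 2.1 gives the full-data limit law for any number of batches. It requires $n_j\to\infty$ for every $j$, and bandwidths between $(\ln N_j/N_j)^{1/3}$ and $N_j^{-1/4}$.

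Later analyses of related estimators retain a large first batch. For sparse high-dimensional models, Weng, Guo and Rao [21] removed the limit on the number of batches in Xie et al. [22]. They still need a large first batch, a lower bound on the smallest batch, and a bandwidth exponent below $1/3$. For expectile regression, Cao, Wang and Hua [3] need only $n_1\to\infty$.

Single observations can be handled by other algorithms, notably stochastic subgradient descent with tuned step sizes [12, 15, 20]. The stochastic Newton methods in [1, 7] also take one observation at a time, but truncate or regularize the Hessian estimate to keep it from degenerating. The recursion of [9] has no step size and no such safeguard.

Two difficulties arise without large batches. First, the estimate need not start near $\beta_0$, while the stored Hessian may be almost flat in some directions and very steep in others. Second, the Hessian is evaluated at residuals that have just been fitted, and a narrow kernel magnifies this dependence. We resolve both, with the following results under the conditions of Section 2.3.

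(1) We prove a Bahadur representation whose constants do not depend on the batch sizes. To our knowledge, it is the first limit theory for renewable quantile regression in which all batches, including the first, may be bounded. This case needs a mild tail condition on the errors. Without that condition, it suffices that $n_1\to\infty$.

(2) We show that $h_j\asymp N_j^{-a}$ gives the full-data limit for $1/4<a<1$, and that no other exponent does so for all models and batch sizes.

(3) We obtain a Berry–Esseen bound for the studentized estimator with a prescribed start. At $a=2/5$ it is $N_b^{-3/10}$ up to logarithms, uniformly over batch sizes.

**Table 1.** Conditions for asymptotic normality in earlier work and in this paper.

| Reference | Method | Condition on batches | Exponent $a$ |
|---|---|---|---|
| [19] | Quantile regression | $b=o(\sqrt{N_b})$ | – |
| [9] | Smoothed quantile regression | Every $n_j\to\infty$ | $(1/4,1/3)$ |
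| [21] | Sparse smoothed quantile regression | Large $n_1$; lower bound on $\min_j n_j$ | $(1/4,1/3)$ |
| [3] | Expectile regression | $n_1\to\infty$ | – |
| This paper | Estimator of [9] | $n_1\to\infty$ | $(1/4,1)$ |
| This paper, with tail condition | Recursion of [9], nonsingular start | None | $(1/4,1)$ |

The proofs borrow several known ideas: the proximal form of implicit updates [17], comparison of the last iterate with earlier ones [14], the log-determinant bound on leverages [11], and replace-one stability [2]. The two main new steps are a determinant weighting that makes the risk almost monotone along the path, and a change of variables that bounds the effect of fitted residuals by the total leverage.

Section 2 gives the estimator and its large sample properties. Section 3 shows that the bandwidth range is sharp, and Section 4 discusses limitations. The proofs are in the Appendix.

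## 2. Renewable parameter estimation

### 2.1. Smoothing quantile regression

Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For a kernel $K$, write $K_h(u)=K(u/h)/h$ and $\widetilde K(u)=\int_{-\infty}^uK(v)\,dv$. The smoothed loss of [5] is $\ell_h=\rho_\tau*K_h$. On a data set $D$, the gradient and Hessian of $\sum_{i\in D}\ell_h(Y_i-X_i^\top\beta)$ are

$$U(D;\beta;h)=\sum_{i\in D}X_i\Big\{\widetilde K\Big(\frac{X_i^\top\beta-Y_i}{h}\Big)-\tau\Big\},\qquad J(D;\beta;h)=\sum_{i\in D}X_iX_i^\top K_h(X_i^\top\beta-Y_i).$$

### 2.2. The estimator for streaming data sets

A *schedule* is a nonrandom sequence of batch sizes $n_j\ge1$ and bandwidths $h_j$. The recursion of [9] is

$$\hat J_{b-1}(\hat\beta_b-\hat\beta_{b-1})+U(D_b;\hat\beta_b;h_b)=0,\qquad \hat J_b=\hat J_{b-1}+J(D_b;\hat\beta_b;h_b).\tag{2.1}$$

For $K\ge0$, it has a unique solution whenever $\hat J_{b-1}$ is positive definite. We consider two starts, each with an event $\mathcal A$.

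**S0 (prescribed start).** The vector $\hat\beta_0$ and the positive definite matrix $\hat J_0$ are nonrandom and arbitrary. Here $\mathcal A$ is the whole sample space.

**S1 (the start used in [9]).** $\hat J_0=0$, so $\hat\beta_1$ minimizes the smoothed loss on $D_1$. For a fixed $\Lambda\ge1$, $\mathcal A$ is the event that $\hat\beta_1$ exists, $\|\hat\beta_1-\beta_0\|\le\Lambda$ and $\hat J_1\succeq\Lambda^{-1}I$.

If $K>0$ everywhere and the covariates in $D_1$ span $\mathbb R^p$, then the event in S1 occurs for all large $\Lambda$.

### 2.3. Large sample properties

We use the following conditions.

**C1.** $K$ is an even, Lipschitz probability density with a finite second moment.

**C2.** The conditional density $f(u|x)$ of $\varepsilon$ is strictly positive. It is bounded and Lipschitz in $u$, uniformly in $x$.

**C3.** $X$ is bounded and $\Sigma=E(XX^\top)$ is positive definite.

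**C4.** For constants $c_0>0$ and $a\in[1/4,1)$, we have $c_0N_j^{-a}\le h_j\le c_0^{-1}N_j^{-1/4}$ for all $j$.

**C5.** $\sup_x|u|f(u|x)\to0$ as $|u|\to\infty$.

**Remark 2.1.** Apart from $K\ge0$, which makes the loss convex, C1–C4 follow from the assumptions of [9, Theorem 2.1]. Condition C5 is additional and requires no moments. It holds if $\varepsilon=\sigma(X)e$, where $\sigma$ is bounded above and away from zero, $e$ is independent of $X$, and the density of $e$ is eventually monotone in each tail. Normal, Student and Cauchy errors are examples.

Put $\Omega=E\{f(0|X)XX^\top\}$ and $\underline h_b=\min_{j\le b}h_j$. Define

$$\mathcal R_b=\Big\|\sqrt{N_b}(\hat\beta_b-\beta_0)+\frac{\Omega^{-1}}{\sqrt{N_b}}\sum_{j\le b}U(D_j;\beta_0;h_j)\Big\|+\Big\|\frac{\hat J_b}{N_b}-\Omega\Big\|,$$

$$r_b=\frac1{\sqrt{N_b\underline h_b}}+\frac1{N_b}\sum_{j\le b}n_jh_j,\qquad B_b=\frac1{\sqrt{N_b}}\sum_{j\le b}n_jh_j^2 .$$

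We set $\mathcal R_b=\infty$ if the recursion is not well defined. Under C4, $r_b=O(N_b^{-(1-a)/2}+N_b^{-1/4})$.

**Theorem 2.1 (Bahadur representation).** *Assume C1–C4. There are positive constants $c,C,\kappa$, depending only on the model, $K$, $c_0$, $a$ and the start (including $\Lambda$), with the following properties.*

*(i) If C5 holds, then under S0 or S1, for every schedule and every $b$,*

$$P\big(\mathcal A\cap\{\mathcal R_b>(\ln N_b)^\kappa r_b\}\big)\le C\exp\{-c(\ln N_b)^2\}.$$

*(ii) Under S1, without C5, the probability that $\mathcal R_b\le(\ln N_b)^\kappa r_b$ for all $b\ge1$ tends to one as $n_1\to\infty$, uniformly over schedules.*

Up to logarithms, the first term of $r_b$ has the order of the stochastic remainder obtained in [8] for the smoothed estimator computed from all the data.

**Theorem 2.2 (Asymptotic normality).** *Assume C1–C4, $N_b\to\infty$ and $B_b\to0$. Then*

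$$\sqrt{N_b}(\hat\beta_b-\beta_0)\xrightarrow{L}\mathcal N\big(0,\tau(1-\tau)\Omega^{-1}\Sigma\Omega^{-1}\big)\tag{2.2}$$

*in each of the following cases:*

*(i) S0 and C5 hold;*

*(ii) S1 and C5 hold, the schedule is fixed, and almost surely $\hat\beta_1$ exists with $\hat J_1$ positive definite;*

*(iii) S1 holds and $n_1\to\infty$.*

*In (i) and (iii), the schedule may change with the sample size. For a fixed schedule in (i) or (ii), almost surely $\hat\beta_b\to\beta_0$ and $\mathcal R_b=O(N_b^\epsilon r_b)$ for every $\epsilon>0$.*

The condition $B_b\to0$ holds if $h_j=o(N_j^{-1/4})$ as $N_j\to\infty$, uniformly over the schedules considered. Thus case (iii) contains Theorem 2.1 of [9] for nonnegative kernels. Case (i) allows $n_j\equiv1$. Case (ii) allows $n_1=p$ followed by single observations, for example with the Gaussian kernel and covariates that have a density.

For inference, let $\hat\Sigma_b=N_b^{-1}\sum_{i\le N_b}X_iX_i^\top$ and $\hat\Psi_b=\tau(1-\tau)N_b^2\hat J_b^{-1}\hat\Sigma_b\hat J_b^{-1}$. For $v\ne0$, put

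$$t_b(v)=\sqrt{N_b}\,v^\top(\hat\beta_b-\beta_0)\big/(v^\top\hat\Psi_bv)^{1/2},$$

with $t_b(v)=0$ if the denominator vanishes.

**Corollary 2.1.** *Under S0 and C1–C5, there are constants $C,\kappa'$ such that, for every schedule and $N_b\ge2$,*

$$\sup_{v\ne0}\sup_y\big|P\{t_b(v)\le y\}-\Phi(y)\big|\le C\{(\ln N_b)^{\kappa'}r_b+B_b\}.$$

*For $h_j=N_j^{-2/5}$, the right side is $O\{N_b^{-3/10}(\ln N_b)^{\kappa'}\}$.*

### 2.4. Algorithm

The results concern the exact root of (2.1), which minimizes a strictly convex function. For a batch with one observation $(X,Y)$, the fitted value $u=X^\top\hat\beta_b$ solves the monotone scalar equation

$$u+X^\top\hat J_{b-1}^{-1}X\big[\widetilde K\{(u-Y)/h_b\}-\tau\big]=X^\top\hat\beta_{b-1}.$$

Given $u$, both $\hat\beta_b$ and $\hat J_b^{-1}$ are updated in $O(p^2)$ operations, the latter by the Sherman–Morrison formula.

## 3. Range of the bandwidth

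Both ends of the bandwidth range are forced even when only a median is estimated. The upper end reflects the smoothing bias known from [5]. The lower end arises because the stored Hessian remains random in the limit.

**Theorem 3.1.** *Let $X\equiv1$ and $\tau=1/2$. Use the Gaussian kernel and the start S1, and assume C2. Then (2.2) fails as $n\to\infty$ in each of the following cases:*

*(i) $b=2$, $n_1=n_2=n$ is even, and $h_1,h_2\le c_1/n$ for a constant $c_1>0$;*

*(ii) $b=1$, $n_1=n$, $h_1\to0$, $\liminf nh_1^4>0$, and $f$ has a nonzero derivative at $0$.*

Together with Theorem 2.2(iii), this gives an exact characterization. Take the Gaussian kernel, the start S1 and $h_j=c_1N_j^{-a}$ with $a>0$. Then (2.2) holds for all models satisfying C2–C3, and all batch sizes with $n_1\to\infty$, **if and only if $1/4<a<1$**. The counterexamples have only large batches, and their densities can be chosen to satisfy C5.

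## 4. Discussion

Under C1–C5, the recursion of [9] needs no large batch, projection or Hessian truncation to attain the full-data limit. Several questions remain. We do not know whether C5 can be dropped when the first batch is bounded. Our sharpness result concerns the exponent $a$, and leaves open bandwidths such as $(\ln N_j)/N_j$. We have not optimized the logarithmic factors or studied numerical performance. Growing dimension, unbounded covariates and the penalized estimator of [9] are not covered.

## Appendix A. Proof of main results

**Conventions.** Conditions C1–C4 are in force until the proof of Theorem 3.1. Fix $b$, and put $N=N_b$, $N_0=0$ and $L=(\ln N)^2$. Batch indices are at most $b$. Constants $c,C>0$ may change from line to line and never depend on the schedule or on $b$. We may assume $N\ge C$.

We work on $\mathcal A$. A statement is *likely* if the probability that $\mathcal A$ occurs and the statement fails is at most $Ce^{-cL}$. A union bound over $N^C$ such statements preserves this property.

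Besides the inequalities of Azuma–Hoeffding, Bernstein, McDiarmid and Ville, we use two published results.

- For a uniformly bounded VC-subgraph class and $n$ i.i.d. observations, the expected supremum of the centered sum is at most $C\sqrt n$ [18, Theorem 2.14.1].
- For martingale differences bounded by $z$, the probability that their sum exceeds $y$ in absolute value while their total conditional variance is at most $v$ is at most $2\exp\{-y^2/(2v+2zy/3)\}$ [6].

Write $\delta_j=\hat\beta_j-\beta_0$, $H_j=\hat J_j$, $\lambda_j=\lambda_{\min}(H_j)$ and $\|v\|_H^2=v^\top Hv$. Let $U_j(\delta)=U(D_j;\beta_0+\delta;h_j)$, define $J_j(\delta)$ likewise, and put $J_j=J_j(\delta_j)$. Let $E_j$ denote expectation given the first $j$ batches, and let $M\ge1$ bound $\|X\|$. Set $j_0=0$ under S0. Under S1, set $j_0=1$ and $\delta_0=0$.

**Basic bounds.** We often use

$$\sum_{j\le k}\frac{n_j}{N_j}\le1+\ln N_k,\qquad \sum_{j\le k}n_jN_j^{-s}\le\frac{N_k^{1-s}}{1-s}\quad(0\le s<1).$$

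Since $H_j$ is nondecreasing, $K$ is bounded and $\|U_j(\delta)\|\le Mn_j$, there is a constant $\lambda_*>0$ such that

$$\lambda_j\ge\lambda_*,\qquad\|H_j\|\le C(1+N_j^2),\qquad\|\delta_j\|\le CN\qquad(j\ge j_0).\tag{A.1}$$

For $j>j_0$, the total leverage $d_j=\operatorname{tr}(H_j^{-1}J_j)$ lies in $[0,p]$, and $\det H_{j-1}/\det H_j\le e^{-d_j}$. Hence $\sum_{j>j_0}d_j\le C\ln N$. The process $\exp\{\sum_j(E_{j-1}d_j/2-d_j)/p\}$ is a supermartingale, so it is likely that

$$\sum_{j>j_0}E_{j-1}d_j\le L.\tag{A.2}$$

The excess risk $Q(\delta)=E\{\rho_\tau(\varepsilon-X^\top\delta)-\rho_\tau(\varepsilon)\}$ is convex and minimized at $0$. Its Hessian is continuous and positive definite, so

$$Q(\delta)\ge c\min(\|\delta\|,\|\delta\|^2).\tag{A.3}$$

Let $S_j(\delta)=\sum_{i\in D_j}\{\ell_{h_j}(\varepsilon_i-X_i^\top\delta)-\ell_{h_j}(\varepsilon_i)\}$ and $Z_j=S_j-ES_j$. Because $K$ is even and $f$ is bounded and Lipschitz,

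$$\sup_\delta|ES_j(\delta)-n_jQ(\delta)|+\|EU_j(0)\|\le Cn_jh_j^2.\tag{A.4}$$

Put $\Gamma_j=\sup_\delta\|\nabla Z_j(\delta)\|$. The function $\widetilde K\{(x^\top\delta-\varepsilon)/h\}$ is a mixture of indicators of half-spaces in $(x,\varepsilon)$. The VC bound and McDiarmid's inequality therefore give

$$E\exp(c\Gamma_j^2/n_j)\le2.\tag{A.5}$$

In particular, it is likely that $\Gamma_j^2\le Ln_j$ for all $j$.

The iterate $\delta_j$ minimizes $S_j(\delta)+\frac12\|\delta-\delta_{j-1}\|_{H_{j-1}}^2$. By convexity of $S_j$ and (A.4), for $j>j_0$ and every $\gamma$,

$$n_j\{Q(\delta_j)-Q(\gamma)\}+\tfrac12\|\delta_j-\gamma\|_{H_{j-1}}^2\le\tfrac12\|\delta_{j-1}-\gamma\|_{H_{j-1}}^2+Cn_jh_j^2+\zeta_j(\gamma)+\pi_j,\tag{A.6}$$

where

$$\zeta_j(\gamma)=Z_j(\gamma)-Z_j(\delta_{j-1}),\qquad \pi_j=\Gamma_j\|\delta_j-\delta_{j-1}\|-\tfrac12\|\delta_j-\delta_{j-1}\|_{H_{j-1}}^2\le\frac{\Gamma_j^2}{2\lambda_{j-1}}.$$

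If $\gamma$ depends only on the first $j-1$ batches, Hoeffding's lemma gives

$$E_{j-1}e^{\theta\zeta_j(\gamma)}\le\exp(\theta^2M^2n_j\|\delta_{j-1}-\gamma\|^2/2).\tag{A.7}$$

For a sufficiently large constant $C_0$, define the nonincreasing sequence

$$e_k=C_0\{L/\lambda_k+(1+N_k)^{-1/2}\},\qquad k\ge j_0.$$

**Lemma 1.** *Fix $\eta\in[0,1]$. For $j_0\le k<m$, put $\gamma=(1-\eta)\delta_k$, $w_j=\det H_k/\det H_{j-1}$ and $W=\sum_{j=k+1}^mw_jn_j$. It is likely that, whenever $Q(\delta_j)\ge Q(\gamma)$ for all $k<j\le m$,*

$$\sum_{j=k+1}^mw_jn_j\{Q(\delta_j)-Q(\gamma)\}\le\eta^2\|\delta_k\|_{H_k}^2+We_k.$$

**Proof.** All eigenvalues of $H_{j-1}^{-1}H_j$ are at least one, so each is at most their product. Thus $w_{j+1}H_j\preceq w_jH_{j-1}$.

Put $V_j=w_{j+1}\|\delta_j-\gamma\|_{H_j}^2$ and $V^*=\max_{k\le j\le m}V_j$. Multiply (A.6) by $w_j$ and sum. For $k\le l\le m$, we obtain

$$\sum_{j=k+1}^lw_jn_j\{Q(\delta_j)-Q(\gamma)\}+\frac{V_l}2\le\frac{V_k}2+\frac{We_k}4+\sum_{j=k+1}^lw_j\zeta_j(\gamma).$$

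The weights are predictable and $w_j\|\delta_{j-1}-\gamma\|^2\le V_{j-1}/\lambda_k$. Apply (A.7) and Ville's inequality with each of $\theta=\lambda_k/(2M^2q)$, $q=1,\ldots,N$. It is likely that, for all these $\theta$ and all $k,l,m$, the last sum is at most

$$\theta M^2WV^*/(2\lambda_k)+L/\theta.$$

Since $1\le W\le N$, we may take $q=\lceil W\rceil$. The sum is then at most $V^*/4+4M^2LW/\lambda_k\le V^*/4+We_k/4$.

The sum on the left is nonnegative by hypothesis. Maximizing over $l$ gives $V^*/4\le(V_k+We_k)/2$. Taking $l=m$ now proves the lemma. ∎

**Lemma 2.** *The following statements are likely.*

*(a) $Q(\delta_m)\le Q(\delta_k)+Ce_k\ln N$ for all $j_0\le k\le m$.*

*(b) $\|\delta_j\|\le L^2$ for all $j$.*

*(c) $Q(\delta_j)\le L^5N_j^{-1/2}$ whenever $j\ge1$ and $N_{j-1}\le2N_j^{1/4}$.*

**Proof.** (a) Put $q_l=Q(\delta_k)+2le_k$ for $l=0,1,\ldots$. As long as $q_l<Q(\delta_m)$, let $k_l$ be the last index in $[k,m]$ with $Q(\delta_{k_l})\le q_l$. Set

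$$W_l=\sum_{k_l<j\le m}n_j/\det H_{j-1}.$$

Lemma 1 applies from $k_l$ with $\eta=0$. If $q_{l+1}<Q(\delta_m)$, every $j\in(k_{l+1},m]$ has $Q(\delta_j)-Q(\delta_{k_l})>2e_k$. Hence $2e_kW_{l+1}\le e_kW_l$. By (A.1), all $W_l$ lie between $N^{-C}$ and $N^C$, so there are at most $C\ln N$ levels. This proves (a).

(b) Take $k=j_0$ in (a) and use (A.3).

(c) Comparing the objective at $\delta_j$ with its value at $0$ gives

$$n_jQ(\delta_j)\le\tfrac12\|\delta_{j-1}\|_{H_{j-1}}^2+Cn_jh_j^2+\Gamma_j\|\delta_j\|.$$

Here $n_j\ge cN_j$ and $\|H_{j-1}\|\le CN_j^{1/2}$. Now apply (b). ∎

We next control kernel sums evaluated at the fitted values. Fix $t\in[0,1]$ and nonrandom functions $\phi_j(x,\delta)$ that are $L^C$-Lipschitz in $\delta$. Suppose $|\phi_j|\le A_j$, where the $A_j$ are nonrandom and $N^{-1}\le A_j\le L^C$. Define

$$G_j(\delta)=\sum_{i\in D_j}\phi_j(X_i,\delta)K_{h_j}(\varepsilon_i-tX_i^\top\delta),$$

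$$\mu_j^s(\delta)=E\int\sup_{\|\delta'-\delta\|\le s}\big\{\phi_j(X,\delta')f(r+tX^\top\delta'|X)\big\}K_{h_j}(r)\,dr.$$

Then $EG_j(\delta)=n_j\mu_j^0(\delta)$ for nonrandom $\delta$. Put

$$\xi_j=G_j(\delta_j)-n_j\mu_j^0(\delta_j),\qquad\sigma_k=\max_{j\le k}A_j\sqrt{N_j/h_j}.$$

Since $N_jh_j\ge c_0$, we have $A_j/h_j\le C\sigma_k$ for $j\le k$.

**Lemma 3.** *For $j>j_0$ and $s=2M/\lambda_{j-1}$,*

$$E_{j-1}G_j(\delta_j)\le n_jE_{j-1}\mu_j^s(\delta_j)+CA_jh_j^{-1}E_{j-1}d_j.$$

**Proof.** Fix $i\in D_j$ and condition on all variables in the first $j$ batches except $\varepsilon_i$. Implicit differentiation of (2.1) gives

$$\frac{\partial(X_i^\top\delta_j)}{\partial\varepsilon_i}=P_i:=K_{h_j}(\varepsilon_i-X_i^\top\delta_j)\,X_i^\top H_j^{-1}X_i\in[0,1),\qquad\sum_{i\in D_j}P_i=d_j.$$

Also, $\delta_j$ is a bounded function of $\varepsilon_i$. Thus $\varepsilon_i\mapsto r=\varepsilon_i-tX_i^\top\delta_j$ is an increasing bijection of $\mathbb R$ with derivative $1-tP_i$. Write $\delta_j(r)$ for the resulting iterate and $g_i$ for the $i$th summand of $G_j(\delta_j)$. By a change of variables, the conditional mean of $g_i(1-tP_i)$ equals

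$$\int\phi_j(X_i,\delta_j(r))\,f(r+tX_i^\top\delta_j(r)|X_i)\,K_{h_j}(r)\,dr.$$

Let $\tilde\delta_j$ be the iterate obtained by replacing observation $i$ with an independent copy. The objective is $\lambda_{j-1}$-strongly convex and each observation has gradient bounded by $M$. Hence $\|\delta_j(r)-\tilde\delta_j\|\le s$ for every $r$.

Given the earlier batches, $\tilde\delta_j$ is independent of $X_i$ and has the law of $\delta_j$. Therefore

$$E_{j-1}\{g_i(1-tP_i)\}\le E_{j-1}\mu_j^s(\delta_j).$$

Sum over $i$ and use $\sum_i|g_i|P_i\le CA_jh_j^{-1}d_j$. ∎

**Lemma 4.** *(a) Suppose $A_j=A\ge1$ for all $j$. Let $\nu$ be a nonrandom function with $|\nu|\le CA$ and $\nu\ge\mu_j^{s_*}$ for all $j$, where $s_*=2M/\lambda_*$. It is likely that*

$$\sum_{j\le k}G_j(\delta_j)\le\sum_{j\le k}n_j\nu(\delta_j)+N_k/L\qquad\text{whenever }N_k\ge L^C.$$

*(b) It is likely that, if $\lambda_j\ge N_j/L^C$ for all $j\ge1$, then $|\sum_{j\le k}\xi_j|\le L^C(1+\sigma_k)$ for all $k$.*

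**Proof.** For fixed $\delta$, each summand of $G_j(\delta)$ is bounded by $CA_j/h_j$ and has second moment at most $CA_j^2/h_j$. Apply Bernstein's inequality on a grid of mesh $N^{-C}$. With probability at least $1-Ce^{-cL}$, independently of earlier batches,

$$\sup_{\|\delta\|\le CN}|G_j(\delta)-n_j\mu_j^0(\delta)|\le\bar\xi_j:=A_jL\big(\sqrt{n_j/h_j}+1/h_j\big).\tag{A.8}$$

Note that $\bar\xi_j\le CL\sigma_k$ for $j\le k$.

We first show that, for any nonrandom set $\mathcal J\subset\{j_0+1,\ldots,k\}$, it is likely that

$$\Big|\sum_{j\in\mathcal J}(\xi_j-E_{j-1}\xi_j)\Big|\le CL^2\sigma_k.\tag{A.9}$$

Replace $\xi_j$ by $\xi_jI(|\xi_j|\le\bar\xi_j)$. By (A.1) and (A.8), it is likely that no value changes. Since $|\xi_j|\le CA_jN^2$, the conditional means change by at most $\sigma_k$ in total.

If $n_jh_j\ge1$, the truncated variable has conditional variance at most $\bar\xi_j^2\le4L^2\sigma_k^2n_j/N_j$. If $n_jh_j<1$, Lemma 3 with $\phi_j\equiv1$ bounds that variance by

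$$\bar\xi_jE_{j-1}|\xi_j|\le\frac{CLA_j^2}{h_j}\Big(n_j+\frac{E_{j-1}d_j}{h_j}\Big)\le CL\sigma_k^2\Big(\frac{n_j}{N_j}+E_{j-1}d_j\Big).$$

By (A.2), it is likely that the total conditional variance is at most $CL^3\sigma_k^2$. The martingale inequality of [6] gives (A.9).

(a) Put $\ell=16A^2L^4$. If $n_jh_j\ge\ell$, then $\bar\xi_j\le n_j/(2L)$, so $G_j(\delta_j)\le n_j\nu(\delta_j)+n_j/(2L)$. Under S1, the excess from the first batch is at most $\bar\xi_1\le CL\sigma_k$.

Let $\mathcal J$ contain the remaining indices $j\le k$, and write

$$G_j(\delta_j)-n_j\nu(\delta_j)=\xi_j+\chi_j,\qquad\chi_j=n_j(\mu_j^0-\nu)(\delta_j).$$

Lemma 3 gives $E_{j-1}(\xi_j+\chi_j)\le C\sigma_kE_{j-1}d_j$. Moreover, $|\chi_j|\le CAn_j$ and $\sum_{\mathcal J}A^2n_j^2\le\ell L\sigma_k^2$. By (A.2), (A.9) and Azuma's inequality, it is likely that $\sum_{\mathcal J}(\xi_j+\chi_j)\le L^C\sigma_k$. Since $\sigma_k\le L^CN_k^{(1+a)/2}$ and $a<1$, part (a) follows.

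(b) At most $1+\log_2N$ batches have $N_j>2N_{j-1}$, and each contributes at most $CL\sigma_k$ by (A.8). For any other batch, $j\ge2$ and $2M/\lambda_{j-1}\le L^C/N_j$. The Lipschitz conditions give $\mu_j^s-\mu_j^0\le L^Cs$. Lemma 3, applied to $\phi_j$ and $-\phi_j$, therefore yields

$$|E_{j-1}\xi_j|\le L^Cn_j/N_j+C\sigma_kE_{j-1}d_j.$$

Sum this bound and apply (A.2) and (A.9). ∎

**Proof of Theorem 2.1(i).** We work on the intersection of the likely events used below.

*Step 1: the average risk is bounded.* We prove that

$$\sum_{j\le k}n_jQ(\delta_j)\le CN_k\qquad(N_k\ge L^C).\tag{A.10}$$

Sum (A.6) with $\gamma=0$, using $H_j=H_{j-1}+J_j$. Under S1, use also $H_1=J_1$ and $Q(\delta_1)\le C$. For either start,

$$\sum_{j\le k}n_jQ(\delta_j)\le CN_k+\frac12\sum_{j\le k}\|\delta_j\|_{J_j}^2+\sum_{j_0<j\le k}\{\zeta_j(0)+\pi_j\}.\tag{A.11}$$

Apply (A.7) to $\zeta_j(0)I(\|\delta_{j-1}\|\le L^2)$. With Lemma 2(b), this shows that it is likely that $\sum\zeta_j(0)\le L^3\sqrt{N_k}$.

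If $n_j\ge L^5$, then $\pi_j\le2L^2\sqrt{Ln_j}\le2n_j$. If $n_j<L^5$, then $\pi_j\le C\Gamma_j^2$, and (A.5) gives $E\exp(c\Gamma_j^2/L^5)\le2^{n_j/L^5}$. By independence, it is likely that the latter terms total at most $CN_k+L^6$. Thus the last sum in (A.11) is at most $CN_k$ when $N_k\ge L^6$.

By C2 and C5, for every $\epsilon>0$ there is $C_\epsilon$ with $u^2f(u|x)\le\epsilon|u|+C_\epsilon$. Consequently,

$$u^2f(u+r|x)\le2\epsilon(|u|+|r|)+2C_\epsilon+Cr^2.$$

Take $t=1$, $A=M^2L^4$ and $\phi_j=\min\{(x^\top\delta)^2,A\}$. For small $\epsilon$, (A.3) shows that Lemma 4(a) applies with $\nu=\min(Q+C,CA)$. By Lemma 2(b), $G_j(\delta_j)=\|\delta_j\|_{J_j}^2$, so

$$\sum_{j\le k}\|\delta_j\|_{J_j}^2\le\sum_{j\le k}n_jQ(\delta_j)+CN_k.$$

Substitution in (A.11) proves (A.10). This is the only use of C5.

*Step 2: the stored Hessian grows linearly.* Lemma 4(a), with $t=1$, $\phi_j\equiv1$ and $\nu=\sup f$, gives $\|H_k\|\le CN_k$ for $N_k\ge L^C$.

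By (A.3) and (A.10), at least half of the first $N_k$ observations belong to batches with $\|\delta_j\|\le R_0$, for a constant $R_0$. For every finite $R$, the matrix $E\{XX^\top\inf_{|u|\le R}f(u|X)\}$ is positive definite. Also, all the $K_{h_j}$ put mass at least $1/2$ on one fixed bounded interval.

Hence, for any unit vector $v$, Lemma 4(a) applies to $\phi_j=-(v^\top x)^2$ with $\nu(\delta)=-cI(\|\delta\|\le R_0)$, where $c$ does not depend on $v$. It gives $v^\top H_kv\ge cN_k/2-N_k/L$. Taking a $1/N$-net of the unit sphere, we obtain

$$cN_kI\preceq H_k\preceq CN_kI\qquad(N_k\ge L^C).\tag{A.12}$$

With (A.1), this implies $\lambda_j\ge N_j/L^C$ for all $j\ge1$. Lemma 4(b) is now available.

*Step 3: a polynomial rate.* Choose $T=L^C$ so large that, for $N_k\ge T$, both (A.10) and (A.12) hold, $e_k\le N_k^{-1/3}$, $L^5N_k^{-1/2}\le N_k^{-1/12}$, and Lemma 2(a) gives

$$Q(\delta_m)\le Q(\delta_k)+N_k^{-1/3}\qquad(m\ge k).\tag{A.13}$$

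Suppose $N_m\ge2T$. Batches with $N_k<T$ contain fewer than $N_m/2$ observations. By (A.10), some $k\le m$ has $N_k\ge T$ and $Q(\delta_k)\le C$. Then $Q(\delta_m)\le C$ by (A.13), and hence $\|\delta_m\|^2\le CQ(\delta_m)$.

Now let $N_k\ge2T$, and let $m$ be the first index with $N_m\ge2N_k$, if there is one. Put $y=N_k/N_m\le1/2$. For $k<j\le m$, we have $N_k\le N_{j-1}<2N_k$. Thus the weights of Lemma 1 are at least $c$ by (A.12), and $W\ge cN_m$.

By convexity, $Q((1-\eta)\delta_k)\le(1-\eta)Q(\delta_k)$. Lemma 1 therefore gives, for a constant $C_1\ge1$,

$$\min_{k<j\le m}Q(\delta_j)\le(1-\eta+C_1\eta^2y)Q(\delta_k)+e_k.$$

This is immediate if the hypothesis of that lemma fails.

Use both $\eta=1/C_1$ and $\eta=1$. The smaller factor is at most $\min\{1-1/(2C_1),C_1y\}$, which is at most $y^\alpha$ for a constant $\alpha\in(0,1/24]$. By (A.13),

$$Q(\delta_m)\le y^\alpha Q(\delta_k)+2N_k^{-1/3}.$$

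If $N_k>N_m^{1/4}$, the last term is at most $2N_m^{-1/12}$. Otherwise Lemma 2(c) gives $Q(\delta_m)\le N_m^{-1/12}$. In both cases,

$$N_m^\alpha Q(\delta_m)\le N_k^\alpha Q(\delta_k)+2N_m^{-1/24}.\tag{A.14}$$

At the first index $k$ with $N_k\ge2T$, either $N_k<T^4$ or Lemma 2(c) applies. So $N_k^\alpha Q(\delta_k)\le L^C$ there. Iterate (A.14); its error terms are bounded by a geometric series. Use (A.13) for the remaining indices with $N_j\ge2T$, and Lemma 2(b) for $N_j<2T$. We conclude that

$$\|\delta_j\|\le L^CN_j^{-\alpha/2}\qquad(j\ge1).$$

*Step 4: the representation.* By (2.1), $H_j\delta_j=H_{j-1}\delta_{j-1}-U_j(\delta_j)+J_j\delta_j$. Summing gives the exact identity

$$H_k\delta_k=H_0\delta_0-\sum_{j\le k}U_j(0)+R_k,\qquad R_k=\int_0^1\sum_{j\le k}\{J_j(\delta_j)-J_j(t\delta_j)\}\delta_j\,dt.\tag{A.15}$$

By (A.4) and Hoeffding's inequality, it is likely that

$$\Big\|\sum_{j\le k}U_j(0)\Big\|\le CL\sqrt{N_k}\quad\text{for all }k.\tag{A.16}$$

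The matrix $\Omega_j(\delta)=EJ_j(\delta)/n_j$ is $C$-Lipschitz in $\delta$, and $\|\Omega_j(0)-\Omega\|\le Ch_j$.

Suppose we have shown that $\|\delta_j\|\le\varrho_j:=L^CN_j^{-\vartheta}$ for all $j\ge1$, where $0<\vartheta\le1/2$. Let $\Pi_j$ be the projection onto the centered ball of radius $\varrho_j$. Apply Lemma 4(b) to each coordinate of $xx^\top\Pi_j\delta$, with $A_j=M^2\varrho_j$. Then $\sigma_k\le L^CN_k^{1/2-\vartheta}\underline h_k^{-1/2}$.

A grid of mesh $N^{-C}$ makes this bound uniform in $t$, because $K$ is Lipschitz. Since $\|\{\Omega_j(\delta_j)-\Omega_j(t\delta_j)\}\delta_j\|\le C\varrho_j^2$, we get

$$\|R_k\|\le L^C\big(N_k^{1-2\vartheta}+N_k^{1/2-\vartheta}\underline h_k^{-1/2}\big).\tag{A.17}$$

Insert (A.16), (A.17) and $\lambda_k\ge N_k/L^C$ into (A.15). The assumed rate then holds with $\vartheta$ replaced by

$$\min\{1/2,\ 2\vartheta,\ \vartheta+(1-a)/2\}.$$

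Starting from $\alpha/2$, a bounded number of repetitions reaches $\vartheta=1/2$. Thus $\|\delta_j\|\le L^CN_j^{-1/2}$ and $\|R_b\|\le L^C\underline h_b^{-1/2}$.

Finally, apply Lemma 4(b) to the entries of $xx^\top$, with $t=1$. This gives

$$\|H_b-N\Omega\|\le L^C\sqrt{N/\underline h_b}+C\sum_{j\le b}n_j(h_j+\|\delta_j\|)\le L^CNr_b.$$

By (A.15),

$$N\Omega\delta_b+\sum_{j\le b}U_j(0)=H_0\delta_0+R_b-(H_b-N\Omega)\delta_b.$$

The right side has norm at most $L^C\sqrt N\,r_b$. Hence $\mathcal R_b\le L^Cr_b$. ∎

**Proof of Theorem 2.1(ii).** Take $\Lambda=1$, and first let $b=1$. The bounds (A.5) and (A.8) for this batch do not require $\mathcal A$. With probability tending to one, (A.3)–(A.5) give $S_1(\delta)>0=S_1(0)$ on the unit sphere. Also, (A.8) and the positivity used in Step 2 give $J_1(\delta)\succeq cn_1I$ throughout the unit ball. Hence $P(\mathcal A)\to1$.

Steps 2–4 use Step 1 only through (A.10). For each $m$, let $\mathcal E_m$ be the intersection of the likely events in the lemmas and in Steps 2–4, with $b=m$ and with the multiplicative constant in (A.10) equal to one. These events do not involve C5. The $N_m$ are distinct integers, so

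$$P\Big(\mathcal A\setminus\bigcap_m\mathcal E_m\Big)\le C\sum_{n\ge n_1}e^{-c(\ln n)^2}\to0.$$

On $\mathcal A\cap\bigcap_m\mathcal E_m$, for large $n_1$, we show by induction that $Q(\delta_m)\le1$ and $\lambda_m\ge c_2N_m$. Here $c_2$ is the lower constant in (A.12).

Assume both claims for indices below $m$, and take $l\le m$. If $N_{l-1}<N_l^{1/4}$, Lemma 2(c) with $b=l$ gives $Q(\delta_l)\le N_l^{-1/9}$. Otherwise, let $k<l$ be the first index with $N_k\ge N_l^{1/4}$. Lemma 2(a) with $b=l$, together with $\lambda_k\ge c_2N_k$, gives

$$Q(\delta_l)\le Q(\delta_k)+N_l^{-1/9}.$$

Repeat this reduction, starting at $l=m$, until the first case occurs. Every two reductions take the sample size below its fourth root, and all sample sizes are at least $n_1$. Therefore

$$Q(\delta_m)\le2\sum_{i\ge0}n_1^{-4^i/9}\le1.$$

Now (A.10) holds through index $m$ with constant one. Step 2 with $b=m$ gives $\lambda_m\ge c_2N_m$, which completes the induction. Steps 2–4 then apply for every $b$. ∎

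**Proof of Theorem 2.2.** The vector $N^{-1/2}\sum_jU_j(0)$ is a normalized sum of bounded independent vectors. Its mean is $O(B_b)$ by (A.4). Since

$$E\{|\widetilde K(-\varepsilon/h)-I(\varepsilon\le0)|\mid X\}\le Ch,$$

its covariance is $\tau(1-\tau)\Sigma+O(r_b)$. The Lindeberg theorem applies.

Theorem 2.1 gives $\mathcal R_b\to0$ in probability in all three cases; in case (ii), let $\Lambda\to\infty$. This proves (2.2). For a fixed schedule, the failure probabilities in Theorem 2.1(i) and (A.16) are summable over $b$. The Borel–Cantelli lemma, applied for each integer $\Lambda$ in case (ii), gives the almost sure statements. ∎

**Proof of Corollary 2.1.** By Hoeffding's inequality, it is likely that $\|\hat\Sigma_b-\Sigma\|\le LN^{-1/2}$. Combine this with Theorem 2.1(i), (A.16) and the preceding moment calculations. Uniformly in $v$, it is likely that $t_b(v)$ differs by at most $L^Cr_b+CB_b$ from the centered and standardized version of $-v^\top\Omega^{-1}\sum_jU_j(0)$.

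The classical Berry–Esseen bound for that sum is $CN^{-1/2}\le Cr_b$. Since $\Phi$ is Lipschitz, the first claim follows. If $h_j=N_j^{-2/5}$, both $r_b$ and $B_b$ are $O(N^{-3/10})$. ∎

**Proof of Theorem 3.1.** Write $f_0=f(0)$, $\bar f=\sup f$ and $\bar\Phi=1-\Phi$. Let $\varphi$ be the standard normal density and $F$ the distribution function of $\varepsilon$.

(i) We first show that $J_1\le nf_0/4$ with probability bounded away from zero. Order the errors in the first batch, put $k=n/2$, and let $g=\varepsilon_{(k+1)}-\varepsilon_{(k)}$. Let $z_i$ be the distance from $\varepsilon_{(i)}$ to $[\varepsilon_{(k)},\varepsilon_{(k+1)}]$, and put

$$\Theta=\sum_{i\le n}\exp\{-z_i^2/(2h_1^2)\}.$$

Represent $F(\varepsilon_{(i)})=\Xi_i/\Xi_{n+1}$, where the $\Xi_i$ are partial sums of independent standard exponential variables. On $\{\Xi_{n+1}\le2n\}$, we have $ng\ge(\Xi_{k+1}-\Xi_k)/(2\bar f)$. On the same event, $z_i/h_1$ is at least $(\Xi_k-\Xi_i)/(2\bar fc_1)$ for $i\le k$, and at least $(\Xi_i-\Xi_{k+1})/(2\bar fc_1)$ for $i>k$.

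The resulting upper bound on $\Theta$ is independent of $\Xi_{k+1}-\Xi_k$. Its mean is at most

$$2+2\int_0^\infty e^{-u^2/(8\bar f^2c_1^2)}\,du=:s_0/2.$$

Thus, for each fixed $g_0>0$,

$$P(\Theta\le s_0,\ ng\ge g_0)\ge\tfrac12e^{-2\bar fg_0}-o(1).$$

On this event, put $y=g/(3h_1)\ge g_0/(3c_1)$. For $u,z\ge0$, we have $\bar\Phi(u+z)\le\bar\Phi(u)e^{-z^2/2}$, and the same inequality holds for $\varphi$. Exactly $n/2$ errors lie on each side of the gap, so

$$U_1(\varepsilon_{(k)}+g/3)\le s_0\bar\Phi(2y)-\bar\Phi(y)<0$$

when $g_0$ is large. Similarly, $U_1(\varepsilon_{(k+1)}-g/3)>0$. Hence $\delta_1$ lies in the middle third of the gap, and

$$J_1\le s_0\varphi(y)/h_1=3s_0y\varphi(y)/g\le3s_0n/g_0.$$

A sufficiently large fixed $g_0$ makes this at most $nf_0/4$.

For fixed $x$ and $j=1,2$, the Lindeberg theorem gives

$$n^{-1/2}U_j(x/\sqrt n)\xrightarrow{L}\mathcal N(f_0x,1/4).$$

Since $U_1$ is increasing, $\sqrt n\delta_1$ is tight. So there are $x_0,p_0>0$ such that the event $\{J_1\le nf_0/4,\ \sqrt n|\delta_1|\le x_0\}$ has probability at least $p_0$ for large $n$.

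The iterate $\delta_2$ is the root of the increasing function $J_1(\delta-\delta_1)+U_2(\delta)$. On the preceding event, for $x>0$, we have $\sqrt n\delta_2>x$ whenever $n^{-1/2}U_2(x/\sqrt n)<-f_0(x+x_0)/4$. The batches are independent, so

$$\liminf_nP(\sqrt n\delta_2>x)\ge p_0\bar\Phi\{f_0(5x+x_0)/2\}.$$

Under (2.2), the limit would be $\bar\Phi(\sqrt8f_0x)$. Since $5/2<\sqrt8$, this is impossible for large $x$.

(ii) By dominated convergence, $EU_1(0)=nh_1^2\{f'(0)/2+o(1)\}$. Thus $n^{-1/2}EU_1(0)$ stays away from zero, while $n^{-1/2}\{U_1(0)-EU_1(0)\}$ converges to $\mathcal N(0,1/4)$. Hence $P(\delta_1>0)=P\{U_1(0)<0\}$ stays away from $1/2$, contrary to (2.2). ∎
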